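# The Local Convergence Rate of EM for Hierarchical Mixtures of Many Random Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Jordan and Xu (1993) expressed the local rate of the EM algorithm for mixtures of experts through an eigenvalue that they did not evaluate, and remarked that hierarchical architectures tend to converge faster than flat ones. We evaluate this eigenvalue up to a factor $K^{o(1)}$ as the number $K$ of experts grows. We assume a correctly specified model with scalar linear Gaussian experts, equal true variances, independent Gaussian slopes, and Gaussian inputs of dimension $\log K\ll n\le K^{O(1)}$. At any fixed signal-to-noise ratio, a flat architecture with bounded gating weights needs $K^{1+o(1)}$ iterations to halve the error near the solution. So does a regular tree of any fixed depth. A regular tree with fixed branching factor and random gating weights needs $K^{\alpha+o(1)}$ iterations, where $\alpha<1$ is the normalized collision entropy of a single gate. Gradient ascent with one constant step size needs at least $K^{1-o(1)}$ iterations on the same tree. We also find the exponents for polynomially growing signal-to-noise ratios. The results rest on a lower bound for the Fisher information that holds for general gating networks under a moment condition.

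## 1 Introduction

A principal reason for dividing a learning problem among modules is the hope that training time will grow slowly with the size of the system. The mixture of experts (Jacobs, Jordan, Nowlan & Hinton, 1991) divides a regression problem among $K$ experts by means of one gating network. The hierarchical mixture of experts (Jordan & Jacobs, 1994) uses a tree of gating networks. Both can be trained by EM (Dempster, Laird & Rubin, 1977), and one would like to know how the number of iterations depends on $K$ and on the tree.

Jordan and Xu (1993) showed that an EM step is a gradient step multiplied by a positive definite matrix $P$. Assuming that the Hessian $H$ of the log likelihood is negative definite, they bounded the rate in terms of the extreme eigenvalues $m$ and $M$ of $-PH$. Their theorems have the same form for both architectures. They reported that the hierarchy is usually faster in practice, and that gradient ascent did not seem to benefit from modularity. To explain either observation one must compute $m$.

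Later analyses mostly treat few components or components that overlap little. Ma, Xu and Jordan (2000) and Yang and Ma (2011) bounded the rate as a measure of overlap tends to zero. Kwon and Caramanis (2020) proved local convergence for $K$ separated regressions with constant gates and a signal-to-noise ratio of order at least $K\log^2K$, and asked what happens at lower ratios. Fruytier, Mokhtari and Sanghavi (2025) gave general sufficient conditions through mirror descent and related them to the signal-to-noise ratio for two symmetric experts. Makkuva, Oh, Kannan and Viswanath (2019) estimate the experts by moments and apply EM to the gate alone. Candocia, Varma and Davenport (2026) prove global convergence of overparameterized gradient EM when the inputs form well-separated clusters. These results do not give the rate when many experts overlap, and they do not distinguish a tree from a flat gate.

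In this paper we determine the local rate for correctly specified models with random experts and Gaussian inputs of dimension $\log K\ll n\le K^{O(1)}$. At a fixed signal-to-noise ratio, the number of iterations needed to halve the slowest component of the error is as follows.

| Architecture | Algorithm | Iterations |
|---|---|---|
| Flat, or regular of fixed depth; bounded gating weights | EM | $K^{1+o(1)}$ |
| Fixed branching factor $b$; random gating weights of fixed scale | EM | $K^{\alpha+o(1)}$ |
| The same tree | Gradient ascent, one constant step size | at least $K^{1-o(1)}$ |

Here $\alpha=-\log_b E\sum_{i=1}^b g_i^2<1$, where $(g_1,\dots,g_b)$ is the output of one gate. Each architecture is fitted to data that it generated.

The main difficulty is that a scalar output reveals little about which expert produced it. At a single input, changes to different experts can cancel almost perfectly. We show that for random experts they cannot do so at most inputs at once. This part of the argument allows general gating networks and non-Gaussian inputs. It is in the spirit of the blessing of dimensionality found for moment methods by Anderson, Belkin, Goyal, Rademacher and Voss (2014) and by Bhaskara, Charikar, Moitra and Vijayaraghavan (2014). Comparing architectures, however, requires the exact exponent, whereas those applications need only a polynomial bound.

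Section 2 gives lower and upper bounds on $m$ for general gates. Section 3 shows that they agree for regular trees. Section 4 treats gradient ascent, a simplified Newton step and finite samples, and Section 5 concludes. The Appendix shows that the condition on the dimension cannot be dropped.

## 2 Theoretical analysis of EM for a general gating network

### 2.1 The model and its information matrices

Let $\phi$ be the standard normal density and $H_k$ the orthonormal Hermite polynomials. For $x\in\mathbb R^n$ and $y\in\mathbb R$, the model is

$$p(y|x)=\sum_{j=1}^K\pi_j(x)\,\sigma_j^{-1}\phi\big((y-f_j(x))/\sigma_j\big),\qquad f_j(x)=\beta_j^Tx+\beta_{j0}.$$

The gating probabilities $\pi_j$ are positive, sum to one, and depend smoothly on their own parameters. The vector $\Theta\in\mathbb R^d$ contains the gating parameters, slopes, intercepts and variances. All are estimated.

At the true value $\Theta^*$ we take $\sigma_j=1$ and

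$$\beta_j=\bar\beta_j+\rho\,\xi_j/\sqrt n,$$

where the $\xi_j$ are independent standard normal vectors. The $\bar\beta_j$, the intercepts and the gate are chosen before the $\xi_j$ are drawn. We call the experts *centered* if all $\bar\beta_j$ and $\beta_{j0}$ vanish. We call $\rho$ the signal-to-noise ratio.

Limits are taken as $K\to\infty$. A quantity is *polynomial* if it is at most $K^{O(1)}$, and *negligible* if it is $O(K^{-C})$ for every $C$. "With high probability" means with probability tending to one. Throughout, $\rho$ is polynomial and bounded away from zero. The letters $c,C$ denote positive constants, and all estimates are uniform over experts, nodes and directions.

For a direction $u$ in parameter space, define at $\Theta^*$

$$a_j=(a_{j0},a_{j1},a_{j2})=\big(\partial_u\log\pi_j,\ \partial_uf_j,\ \partial_u\sigma_j^2/\sqrt2\big).$$

Then $\partial_up=\sum_jF_j$, where

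$$F_j=\pi_j\,\phi(y-f_j)\sum_{k=0}^2a_{jk}H_k(y-f_j).$$

The observed-data and complete-data Fisher informations are the quadratic forms

$$I(u)=E_x\int\frac{(\sum_jF_j)^2}{p}\,dy,\qquad I_c(u)=\sum_jE_x\,\pi_j|a_j|^2.$$

We use the same symbols for their matrices. The Cauchy–Schwarz inequality gives $I\le I_c$.

### 2.2 The EM algorithm and its rate

Let $\mathcal L$ be the average log likelihood of $N$ independent observations.

**Algorithm 1**

1. (E step) Compute the posterior probability $h_j$ of each expert for each observation.
2. (M step) Update each regression by least squares with weights $h_j$. Set each variance to the weighted mean square of the current residuals. Take one Newton step in the gating parameters on the expected complete-data log likelihood.

We use the full gating Hessian, as do Chen, Xu and Chi (1999). By the calculation of Jordan and Xu (1993), the update is

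$$U(\Theta)=\Theta+P(\Theta)\nabla\mathcal L(\Theta).\tag{1}$$

The matrix $P^{-1}$ is block diagonal. Its blocks are the negative gating Hessian per observation and the sample averages of $h_j\tilde x\tilde x^T/\sigma_j^2$ and $h_j/(2\sigma_j^4)$, where $\tilde x=(x,1)$. At $\Theta^*$ the expectation of $P^{-1}$ is $I_c$.

The population Jacobian of $U$ at $\Theta^*$ is therefore $\mathrm{Id}-I_c^{-1}I$. Its spectral radius is $1-m$, where

$$m=\min_{u\ne0}I(u)/I_c(u).$$

When $m$ is small, halving the slowest component of the error takes order $1/m$ iterations.

### 2.3 Theoretical convergence results

Write $\hat x=x/|x|$ and $\mathcal X=\{x:\sqrt n/2\le|x|\le2\sqrt n\}$. Let $x'$ be an independent copy of $x$. We make two assumptions.

**(A1)** The probability that $x\notin\mathcal X$ is negligible, and $E(\hat x^T\hat x')^{2\ell}$ is negligible for some positive integer $\ell=o(\log K)$.

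**(A2)** The number $d$ is polynomial, $I_c$ is positive definite, and $\sum_jE_x\pi_j|a_j|^4\le Q\,I_c(u)^2$ for all $u$, with $Q$ polynomial.

Standard normal inputs satisfy (A1) whenever $n/\log K\to\infty$. Indeed $\Pr(x\notin\mathcal X)\le2e^{-cn}$ and $E(\hat x^T\hat x')^{2\ell}\le(2\ell/n)^\ell$, so we may take $\ell=\lceil\log K/\sqrt{\log(n/\log K)}\rceil$. Assumption (A2) concerns only the problem in which the expert labels are observed.

Our bounds involve the quantities

$$\omega_j=\pi_j\min(1,\rho\pi_j),\qquad J(u)=\sum_jE_x\,\omega_j|a_j|^2,\qquad q=\sum_jE_x\,\omega_j.$$

Like $I_c$, they do not depend on the realized slopes.

**Theorem 1.** *Under (A1) and (A2), with high probability, $I(u)\ge K^{-o(1)}J(u)$ for all $u$. Hence*

$$m\ge K^{-o(1)}\min_{u\ne0}J(u)/I_c(u).$$

We will construct, for each expert, test functions that respond to changes in that expert and are almost blind to the others. Two lemmas prepare the construction.

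Put $\delta=\ell/\log K$ and $Z=\sqrt\ell/\delta$. Then $\delta\to0$, and a standard normal variable exceeds $Z$ with negligible probability. Moreover, for large $K$,

$$\Lambda:=\prod_{k=1}^{\ell+9}\Big(2+\frac{2Z}{\sqrt k}\Big)\le\frac{(4Z)^{\ell+9}}{\sqrt{(\ell+9)!}}\le(7/\delta)^{\ell+9}=K^{o(1)}.$$

The recurrence

$$\sqrt{k+1}\,H_{k+1}(z)=zH_k(z)-\sqrt k\,H_{k-1}(z)\tag{2}$$

shows that $|H_k(z)|\le\Lambda$ for $k\le\ell+9$ and complex $|z|\le2Z$.

A function of $z$ has *order $\ell$* if it is orthogonal in $L^2(\phi)$ to all polynomials of degree below $\ell$. A nonrandom family $B(x;u)$ of quadratic forms in $u$ is *admissible* if $|B(x;u)|\le K^{O(1)}\sum_j\pi_j|a_j|^2$. A random quadratic form is *negligible* if its largest absolute value on $\{I_c(u)=1\}$ has negligible expectation. A sum of polynomially many uniformly negligible forms is negligible.

**Lemma 1.** *Let $\xi$ be a standard normal vector and let $B$ be admissible. Let $\psi(x,z)$ be a possibly random function, independent of $\xi$, with $\sup_xE\int\psi^2\phi\,dz$ polynomial. Put $\langle B,\psi\rangle=E_x[B(x;u)\psi(x,\xi^T\hat x)]$.*

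*(a) If every $\psi(x,\cdot)$ has order $\ell$, then $\langle B,\psi\rangle$ is negligible.*

*(b) If $E\,E_x\int\psi^2\phi\,dz$ is negligible, then $\langle B,\psi\rangle$ is negligible.*

*(c) If $B\ge0$ and $\int|\psi(x,z)|\,dz\le\varepsilon$ for all $x$, then $\langle B,\psi\rangle$ is at most $K^{o(1)}\varepsilon E_xB$ plus a negligible form.*

**Proof.** Work in an $I_c$-orthonormal basis. By (A2), Jensen's inequality and polarization, each matrix entry $B_0(x)$ of $B$ has polynomial second moment. Since $d$ is polynomial, it suffices in (a) and (b) to treat one entry. Part (b) is then the Cauchy–Schwarz inequality.

For (a), condition on $\psi$ and expand $B_0(x)\psi(x,z)=\sum_{k\ge\ell}c_k(x)H_k(z)$. The correlation of $H_k(\xi^T\hat x)$ and $H_{k'}(\xi^T\hat x')$ is $\mathbf 1\{k=k'\}(\hat x^T\hat x')^k$. The second moment of the entry is therefore

$$E_{x,x'}\sum_{k\ge\ell}c_k(x)c_k(x')(\hat x^T\hat x')^k\le\big(E(\hat x^T\hat x')^{2\ell}\big)^{1/2}\,E_x\sum_kc_k(x)^2.$$

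Its average over $\psi$ is negligible by (A1).

For (c), let $\psi_<$ be the part of the Hermite expansion of $\psi$ of degree below $\ell$. By (a) we may replace $\psi$ by $\psi_<$. Hypercontractivity gives $\|\psi_<\|_4\le3^{\ell/2}\|\psi\|_2$, so by (b) we may discard the region $|z|>Z$. Cramér's inequality $|H_k(z)|\le1.09\,e^{z^2/4}$ gives $|H_k\phi|\le1$. Thus every coefficient of $\psi_<$ is at most $\varepsilon$ in absolute value, and $|\psi_<|\le\ell\Lambda\varepsilon$ on $|z|\le Z$. □

Part (a) is the correlation calculation used in statistical query lower bounds (Diakonikolas, Kane & Stewart, 2017), with the roles of data and parameter exchanged.

**Lemma 2.** *For $\tau\in[\delta/2,2\delta]$ there are real functions $G_k(y,z)$, $k=0,1,2$, depending continuously on $\tau$, such that:*

*(i) each $G_k(y,\cdot)$ has order $\ell$;*

*(ii) for $k,k'\in\{0,1,2\}$ and all $z$,*

$$\int G_k(y,z)H_{k'}(y-\tau z)\phi(y-\tau z)\,dy=\mathbf 1\{k=k'\}\,e^{-\tau^2z^2/4};$$

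*(iii) $|G_k(y,z)|\le K^{o(1)}e^{-y^2/4}V(z)$, where $V(z)=\max(1,|z|/Z)^\nu$ and $\nu=2\ell+22$.*

**Proof.** Running Eq. (2) downward to $H_0=1$ gives an identity

$$A_0(z)H_{\ell+8}(z)+A_1(z)H_{\ell+9}(z)=1,$$

where $\deg A_i\le\ell+8-i$ and $|A_i(z)|\le\Lambda$ for complex $|z|\le2Z$. Let $\hat A_i(w,z)$ be the second-order Taylor polynomial of $A_i$ about $w/\tau$, evaluated at $z$. With $t=(w^2-\tau^2z^2)/4$, define

$$\Gamma_k(w,z)=\frac{(w-\tau z)^k}{\sqrt{k!}}\Big(1+t+\frac{t^2}2\Big)\Big[\hat A_0H_{\ell+8}(z)+\hat A_1H_{\ell+9}(z)\Big],$$

$$G_k(y,z)=\sqrt2\,e^{-y^2/2}\,E_\zeta\,\Gamma_k(2y+\mathrm i\sqrt2\,\zeta,\,z),$$

where $\zeta$ is standard normal. The symmetry of $\zeta$ makes $G_k$ real.

(i) In $\Gamma_k$, the factors multiplying $H_{\ell+8}$ and $H_{\ell+9}$ have degree at most 8 in $z$. Hence $\Gamma_k(w,\cdot)$ has order $\ell$ for every complex $w$.

(ii) The function $\sqrt2e^{-y^2/2}\phi(y-w)$ is $e^{-w^2/4}$ times the $N(w/2,1/2)$ density. If $\zeta'$ is an independent copy of $\zeta$, all positive powers of $\zeta'+\mathrm i\zeta$ have mean zero. Therefore

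$$\int G_k(y,z)\phi(y-w)\,dy=e^{-w^2/4}\Gamma_k(w,z)=e^{-\tau^2z^2/4}\frac{(w-\tau z)^k}{\sqrt{k!}}+O\big((w-\tau z)^3\big)$$

as $w\to\tau z$. Differentiate $k'$ times at $w=\tau z$, using $\partial_w^{k'}\phi(y-w)=\sqrt{k'!}\,H_{k'}(y-w)\phi(y-w)$.

(iii) On the complex polydisc $|w|\le\tau Z$, $|z|\le Z$, Cauchy's estimates give $|\hat A_i|\le7\Lambda$. Since $\tau Z\le2\sqrt\ell$, we have $|\Gamma_k|\le C\ell^3\Lambda^2$ there. The degree of $\Gamma_k$ is at most $\nu$, so the maximum principle in each variable gives, everywhere,

$$|\Gamma_k(w,z)|\le C\ell^3\Lambda^2\max\big(1,|w|/(\tau Z)\big)^\nu V(z).$$

As $\tau Z\ge\sqrt\ell/2$ and $\nu\le24\ell$, the factor involving $w$ is at most $C^\ell e^{|w|^2/16}$. Substitute $|w|^2=4y^2+2\zeta^2$ and average over $\zeta$. □

We note that $\int V^8\phi\le1+(8\nu/Z^2)^{4\nu}\le2$ for large $K$.

**Proof of Theorem 1.** For large $K$ we have $\delta<\rho$, so we can write

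$$\rho\,\xi_j=\sqrt{\rho^2-\delta^2}\,\xi_j'+\delta\,\xi_j''$$

with independent standard normal vectors $\xi_j',\xi_j''$. Then $f_j=\tilde f_j+\tau z_j$, where $\tau=\delta|x|/\sqrt n$, $z_j=\hat x^T\xi_j''$, and $\tilde f_j$ does not depend on $\xi_j''$. Put $\lambda_j=\min(1,\rho\pi_j)$. For $x\in\mathcal X$ define

$$T_j=\lambda_j\sum_{k=0}^2a_{jk}G_k(y-\tilde f_j,z_j),\qquad T=\sum_jT_j,$$

and put $T_j=0$ otherwise. Completing the square gives, for every $\eta>0$,

$$I(u)\ge2\eta\,E_x\!\int T\sum_iF_i\,dy-\eta^2E_x\!\int T^2p\,dy.\tag{3}$$

Since $\lambda_j^2\le\rho\pi_j$, all the forms $\lambda_j\pi_ia_{jk}a_{ik'}$ and $\lambda_j\lambda_{j'}a_{jk}a_{j'k'}$ are admissible.

*The linear term.* If $i\ne j$, then $\int T_jF_i\,dy$ depends on $\xi_j''$ only through the second argument of the $G_k$. By Lemmas 2(i), 2(iii) and 1(a), its average over $x$ is negligible.

If $i=j$ and $x\in\mathcal X$, Lemma 2(ii) gives

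$$\int T_jF_j\,dy=\omega_j|a_j|^2e^{-\tau^2z_j^2/4}\ge e^{-\ell}\omega_j|a_j|^2\,\mathbf 1\{|z_j|\le Z\}.$$

Lemma 1(b) removes the restrictions on $x$ and $z_j$. Thus, up to a negligible form,

$$E_x\int T\sum_iF_i\,dy\ge e^{-\ell}J(u).\tag{4}$$

*The quadratic term.* Expand

$$\int T^2p\,dy=\sum_{j,j',i}\pi_i\int T_jT_{j'}\,\phi(y-f_i)\,dy.$$

If $j\ne j'$, one of these indices, say $j$, differs from $i$. Then $\xi_j''$ enters only through $T_j$, and Lemma 1(a) shows that the term has negligible average over $x$.

If $j=j'$, Lemma 2(iii) bounds the term by

$$K^{o(1)}\pi_i\lambda_j^2|a_j|^2\Big[e^{-(f_i-\tilde f_j)^2/4}+V(z_j)^2-1\Big]\mathbf 1\{x\in\mathcal X\}.$$

The part involving $V^2-1$ is negligible by Lemma 1(b). For $i=j$, bound the exponential by one. For $i\ne j$, regard it as a function of $\xi_i^T\hat x$. Its Lebesgue integral is at most $8/\rho$, and $\tilde f_j$ is independent of $\xi_i$. Lemma 1(c) therefore lets us replace it by $K^{o(1)}/\rho$. Summing, we obtain up to a negligible form

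$$E_x\int T^2p\,dy\le K^{o(1)}\sum_jE_x\,\lambda_j^2(\pi_j+1/\rho)|a_j|^2\le\Lambda'J(u),\tag{5}$$

with $1\le\Lambda'\le K^{o(1)}$. The last step uses $\lambda_j^2(\pi_j+1/\rho)\le2\omega_j$.

*Conclusion.* Insert Eqs. (4) and (5) into Eq. (3) with $\eta=e^{-\ell}/\Lambda'$. By Markov's inequality there is a negligible $\varepsilon$ such that, with high probability,

$$I\ge(e^{-2\ell}/\Lambda')J-\varepsilon I_c.$$

It remains to show that $J\ge K^{-O(1)}I_c$. At each input, the experts with $\pi_j<1/(4KQ)$ have total probability at most $1/(4Q)$. By (A2) and the Cauchy–Schwarz inequality, they contribute at most half of $I_c(u)$. Hence $J\ge\frac12\min\big(1,\rho/(4KQ)\big)I_c$. □

For the opposite bound it is enough to move one intercept at a time. Let $e_j$ be the coordinate direction of $\beta_{j0}$.

**Theorem 2.** *Assume (A1), (A2) and centered experts. With high probability,*

$$m\le\sum_jI(e_j)\le q\log^2K.$$

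**Proof.** The first inequality holds because $\sum_jI_c(e_j)=1$. For the second, divide the line into unit cells. Let $M_j$ be the total gating probability of the experts whose means lie in the cell of $f_j$, including expert $j$. Then $p(f_j+r|x)\ge M_j\phi(|r|+1)$, and so

$$I(e_j)=E_x\int\frac{\pi_j^2r^2\phi(r)^2}{p(f_j+r|x)}\,dr\le C\,E_x\frac{\pi_j^2}{M_j}.$$

Fix $x\in\mathcal X$. The $f_i(x)$ are independent and identically distributed centered normal variables of variance at most $4\rho^2$. Choose $t$ so that $\{i:\pi_i\le t\}$ and $\{i:\pi_i\ge t\}$ both have gating probability at least $1/2$.

Condition on $f_j$ lying in a cell of probability $\mu$. Then

$$M_j\ge Y:=\pi_j+\sum_{i\ne j,\ \pi_i\le t}\pi_i\mathbf 1\{f_i\text{ lies in the cell}\}.$$

We have $EY\ge\mu/2$ and $\operatorname{Var}Y\le t\,EY$. Chebyshev's inequality gives $\Pr(Y<\mu/4)\le8t/\mu$. Since $\pi_j/M_j\le1$, its conditional expectation is at most $(4\pi_j+8t)/\mu$.

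All but a negligible part of the law of $f_j$ lies in $O(\rho\log K)$ cells. Summing over them, and using $\pi_j/M_j\le1$ again, we find up to a negligible error that

$$E\,\frac{\pi_j}{M_j}\le C\log K\,\big[\min(1,\rho\pi_j)+\min(1,\rho t)\big].$$

By the choice of $t$, $\min(1,\rho t)\le2\sum_i\omega_i$. Multiply by $\pi_j$, sum over $j$ and average over $x$. Negligible errors are absorbed because $q\ge\min(1,\rho)/K$. We obtain $E\sum_jI(e_j)\le Cq\log K$, and Markov's inequality finishes the proof. □

For fixed $\rho$, the quantity $q$ is of the order of $E_x\sum_j\pi_j^2$. This is the probability that the gate, sampled twice at one input, chooses the same expert both times. Its reciprocal counts the experts that share an input.

## 3 Theoretical analysis of EM for flat and hierarchical architectures

### 3.1 Tree-structured gates

Consider a complete tree with branching factor $b$ and depth $D$, so that $K=b^D$. The flat architecture is the case $D=1$. Each node $v$ other than the root has a logit $s_v=w_v^Tx+w_{v0}$. Write $v'\sim v$ if the two nodes have the same parent, allowing $v'=v$. Then

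$$g_v=\frac{e^{s_v}}{\sum_{v'\sim v}e^{s_{v'}}},\qquad\pi_j=\prod_{v\in\mathrm{path}(j)}g_v.$$

The same product defines $\pi_v$ at an internal node, with $\pi_v=1$ at the root.

A direction $u$ adds an affine function $u_v$ to each logit and a vector $u^j$ to the parameters of expert $j$. Adding one function to all the logits of a gate has no effect, so we require $\sum_{v'\sim v}u_{v'}=0$. We have

$$a_{j0}=\sum_{v\in\mathrm{path}(j)}(u_v-\bar u_v),\qquad\bar u_v=\sum_{v'\sim v}g_{v'}u_{v'}.\tag{6}$$

For an affine function $f$, let $\|f\|$ be the Euclidean norm of its coefficients. Define

$$\|u\|_T^2=\frac1K\sum_j\Big(|u^j|^2+\sum_{v\in\mathrm{path}(j)}\|u_v\|^2\Big).$$

In Sections 3 and 4 we make the following assumption, which implies (A1).

**(A3)** The inputs are standard normal, $n$ is polynomial, and $n/\log K\to\infty$. The experts are centered, and $\rho=K^{\kappa+o(1)}$ for a fixed $\kappa\ge0$.

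A fixed signal-to-noise ratio corresponds to $\kappa=0$.

### 3.2 Theoretical convergence results

We begin with shallow trees.

**Theorem 3.** *Assume (A3). Let $D$ be fixed, and let the true logits satisfy $\|s_v\|\le W$ for a fixed $W$. With high probability,*

$$m=K^{-\max(0,\,1-\kappa)+o(1)}.$$

**Proof.** Jensen's inequality gives $bg_v\le\exp(s_v-b^{-1}\sum_{v'\sim v}s_{v'})$. Also $1/(bg_v)$ is the average of the $e^{s_{v'}-s_v}$. Thus $bg_v$ and its reciprocal have bounded moments of each fixed order. The same holds for any product $\Omega$ of boundedly many such factors. For affine $f$ it follows that

$$E_x\Omega f^2\ge(E_x|f|)^2/E_x\Omega^{-1}\ge c\|f\|^2.$$

The terms of Eq. (6) are martingale differences along the random path chosen by the gates. Hence

$$\sum_j\pi_ja_{j0}^2=\frac12\sum_v\sum_{v'\sim v}\pi_vg_{v'}(u_v-u_{v'})^2.$$

Within each gate, $\sum_{v,v'}\|u_v-u_{v'}\|^2=2b\sum_v\|u_v\|^2$. Applying the affine bound to these terms and to the expert terms gives $I_c(u)\ge c\|u\|_T^2$.

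The inequalities of Minkowski and Hölder, applied to Eq. (6), give

$$K^{-1}\sum_j(E_x|a_j|^4)^{1/2}\le C\|u\|_T^2.\tag{7}$$

In particular (A2) holds. Put $\Omega_j=K\pi_j$. By the Cauchy–Schwarz inequality,

$$I_c(u)^2\le\Big(\frac1K\sum_jE_x\Omega_j\min(1,\Omega_j)|a_j|^2\Big)\Big(\frac1K\sum_jE_x\max(1,\Omega_j)|a_j|^2\Big).$$

The first factor is at most $J(u)/\min(1,\rho/K)$. By Eq. (7), the second is at most $CI_c(u)$. Thus $J\ge c\min(1,\rho/K)I_c$. Finally,

$$q\le\min\Big(1,\rho\sum_jE_x\pi_j^2\Big)\le C\min(1,\rho/K).$$

Theorems 1 and 2 give the result. □

We now turn to deep trees. Let $(g_1,\dots,g_b)$ be the softmax of $b$ independent $N(0,W^2)$ variables, and define

$$\Psi(t)=-\log_bE\sum_{i=1}^bg_i^{1+t},\qquad\alpha=\max_{0\le t\le1}\big[\Psi(t)-\kappa t\big].\tag{8}$$

**Theorem 4.** *Assume (A3). Fix $b\ge2$ and $W>0$, and let $D\to\infty$. Let the true gating biases be zero. Let the true weights $w_v$ be $N(0,W^2\mathrm{Id}/n)$, independently of each other and of the experts. With high probability,*

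$$m=K^{-\alpha+o(1)}.$$

*Moreover, $\alpha<1-\kappa$ whenever $\kappa<1$.*

The proof uses a fact about weighted Gaussian averages.

**Lemma 3.** *Let $0<\Omega(x)\le1$ satisfy $E_x\Omega\ge K^{-O(1)}$, and let $\log\Omega$ be Lipschitz with constant $L=O(\log K)$. For every affine $f$,*

$$c(\log K)^{-4}\|f\|^2\le E_x[\Omega f^2]/E_x\Omega\le C(\log K)\|f\|^2.$$

**Proof.** With $r=\log K$, Hölder's inequality gives

$$E_x\Omega f^2\le(E_x\Omega)^{1-1/r}(E_x|f|^{2r})^{1/r}\le Cr\|f\|^2E_x\Omega.$$

For the lower bound write $f=c_0+c_1t$, where $t=e^Tx$ and $|e|=1$. Take expectations under the normal law reweighted by $\Omega$. Integration by parts gives $|Et|=|E\,\partial_e\log\Omega|\le L$ and

$$1=\operatorname{Var}t-\operatorname{Cov}(t,\partial_e\log\Omega)\le\operatorname{Var}t+L\sqrt{\operatorname{Var}t}.$$

Hence $\operatorname{Var}t\ge(1+L)^{-2}$. Now use $Ef^2=(c_0+c_1Et)^2+c_1^2\operatorname{Var}t$. □

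**Proof of Theorem 4.** Let $\mathcal A_j$ consist of the nodes on the path to $j$ and their siblings, $bD$ nodes in all. For $k\le n$, the singular values of a $k\times n$ standard normal matrix lie within $\sqrt k+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Davidson & Szarek, 2001). Take $t=2\sqrt{\log K}$. With high probability, for every $j$, all singular values of $(w_v)_{v\in\mathcal A_j}$ are $W+o(1)$. We condition on such weights.

*Step 1: the average weights.* We claim that

$$E_x\pi_j=K^{-1+o(1)},\qquad E_x\omega_j=K^{-1-\alpha+o(1)}.\tag{9}$$

The logits in $\mathcal A_j$ have the law of $S\zeta$, where $\zeta$ is standard normal in $\mathbb R^{bD}$ and $\|S-W\,\mathrm{Id}\|_{\mathrm{op}}=o(1)$. Both $\log\pi_j$ and $\log\omega_j$ are $O(\sqrt D)$-Lipschitz functions of these logits. On $\{|\zeta|^2\le CD\}$, replacing $S$ by $W\,\mathrm{Id}$ therefore changes $\pi_j$ and $\omega_j$ by factors $e^{o(D)}=K^{o(1)}$. For large $C$ the complement has probability at most $K^{-3}$.

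After this replacement, $E\pi_j=1/K$ by symmetry and $E\omega_j\ge c/K^2$. It thus suffices to prove Eq. (9) for $S=W\,\mathrm{Id}$.

In that case $\pi_j$ is a product of $D$ independent copies of $g_1$, and $E\pi_j^{1+t}=K^{-1-\Psi(t)}$. Let $t$ attain the maximum in Eq. (8). Let $E_t$ denote expectation after reweighting by $\pi_j^{1+t}$, and put $X=\rho\pi_j$. Then

$$E\omega_j=\rho^tK^{-1-\Psi(t)}\,E_t\min(X^{-t},X^{1-t}).$$

The minimum never exceeds one. The factors of $\pi_j$ remain independent under $E_t$, so the law of large numbers gives $X=K^{\kappa-\Psi'(t)+o(1)}$ in probability. By the choice of $t$, one of the following holds:

- $\Psi'(t)=\kappa$;
- $t=0$ and $\Psi'(0)\le\kappa$;
- $t=1$ and $\Psi'(1)\ge\kappa$.

In each case the minimum is $K^{-o(1)}$ with $E_t$-probability tending to one. This proves Eq. (9).

*Step 2: different gates on a path cannot cancel.* Let $\Omega$ be $\pi_j$ or $\omega_j$. We claim that

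$$E_x\Omega|a_j|^2=K^{o(1)}\,(E_x\Omega)\Big(|u^j|^2+\sum_{v\in\mathcal A_j}\|u_v\|^2\Big).\tag{10}$$

Lemma 3 applies to $\Omega$ and gives both bounds for $a_{j1}^2+a_{j2}^2$. It also gives the upper bound for $a_{j0}^2$, because $|a_{j0}|\le\sum_{v\in\mathcal A_j}|u_v(x)|$. Only the lower bound for $a_{j0}^2$ remains.

Fix a group of siblings $\mathcal S\subset\mathcal A_j$ and a node $v\in\mathcal S$. The bound on singular values provides a vector $w_v^*$ of bounded length with $w_{v'}^Tw_v^*=\mathbf 1\{v'=v\}$ for all $v'\in\mathcal A_j$. Along the line $x+tw_v^*$, the only logit in $\mathcal A_j$ that changes is $s_v$. Let $\chi$ be the logistic function and define $t_0$ by $\chi(t_0)=g_v(x)$. Eq. (6) gives

$$a_{j0}(x+tw_v^*)=(\text{affine in }t)-\chi(t_0+t)(A+A't),\qquad A=\frac{u_v(x)-\bar u_v(x)}{1-g_v(x)},$$

where $A'$ does not depend on $t$. It follows that

$$\int_{-1}^1a_{j0}(x+tw_v^*)^2\,dt\ge c\,e^{-2|t_0|}A^2.\tag{11}$$

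To see this, use $\chi(t)=1-\chi(-t)$ to reduce to $t_0\le0$. Then $\chi(t_0+t)=\varepsilon k_\varepsilon(t)$, where $\varepsilon=e^{t_0}$ and $k_\varepsilon(t)=e^t/(1+\varepsilon e^t)$. For each $\varepsilon\in[0,1]$, the functions $1,t,k_\varepsilon,tk_\varepsilon$ are linearly independent, since $k_\varepsilon$ is not rational. By compactness, their Gram matrices in $L^2[-1,1]$ are uniformly positive definite. This proves Eq. (11).

For $|t|\le1$, the shift by $tw_v^*$ reduces $\Omega$ by a factor of at most $e^2$. It reduces the normal density by a factor of at most $Ce^{|x^Tw_v^*|}$. Also $|t_0|\le\log b+\sum_{v'\in\mathcal S}|s_{v'}|$. Put

$$Y(x)=\sum_{v'\in\mathcal S}\big(2|x^Tw_{v'}|+|x^Tw_{v'}^*|\big).$$

Changing variables, averaging over $t$ and using Eq. (11), we obtain

$$E_x\Omega a_{j0}^2\ge c\,E_x\,\Omega e^{-Y}(u_v-\bar u_v)^2.$$

Now average over $v\in\mathcal S$. The $u_v$ sum to zero and $\bar u_v$ is the same for all of them, so $\sum_{\mathcal S}(u_v-\bar u_v)^2\ge\sum_{\mathcal S}u_v^2$.

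Lemma 3 gives $E_x[\Omega Y]/E_x\Omega=O(\sqrt{\log K})$. By Jensen's inequality, $E_x\Omega e^{-Y}\ge K^{-o(1)}E_x\Omega$. We may therefore apply Lemma 3 to the weight $\Omega e^{-Y}$, with the result

$$E_x\Omega a_{j0}^2\ge K^{-o(1)}(E_x\Omega)\sum_{v\in\mathcal S}\|u_v\|^2.$$

Averaging over the $D=K^{o(1)}$ groups $\mathcal S$ proves Eq. (10).

*Step 3: the rate.* Sum Eq. (10) over $j$ and use Eq. (9). Including the siblings multiplies the gating part of the sum by the constant $b$. Hence

$$I_c(u)=K^{o(1)}\|u\|_T^2,\qquad J(u)=K^{-\alpha+o(1)}\|u\|_T^2,\qquad q=K^{-\alpha+o(1)}.\tag{12}$$

Eq. (6) gives $E_x|a_j|^4\le K^{O(1)}\|u\|_T^4$, so (A2) holds. Theorems 1 and 2 now yield $m=K^{-\alpha+o(1)}$.

Finally, $\sum_ig_i^{1+t}>b^{-t}$ almost surely for $t>0$, so $\Psi(t)<t$. Since $\Psi(0)=0$, we have $\alpha<1-\kappa$ whenever $\kappa<1$. □

The function $\Psi$ is increasing and concave. At a fixed signal-to-noise ratio, therefore,

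$$\alpha=\Psi(1)=-\log_bE\sum_ig_i^2.$$

Gaussian integration by parts gives $1-E\sum_ig_i^2\le\sqrt{2\log b}/W$. A large constant $W$ thus makes $\alpha$ as small as we please. By Theorem 3, no constant $W$ lowers the exponent of a shallow tree.

We also have $\alpha=0$ exactly when $\kappa\ge\Psi'(0)$, and $\Psi'(0)<1$ is the mean Shannon entropy of one gate in base $b$. A deep tree therefore converges in $K^{o(1)}$ iterations at a polynomially smaller signal-to-noise ratio than a shallow one. An exponent of the same form as Eq. (8) occurs in privacy amplification (Hayashi, 2011).

## 4 Variants of the algorithm and finite samples

### 4.1 Gradient ascent

Population gradient ascent with step size $\eta$ has Jacobian $\mathrm{Id}-\eta I$ at $\Theta^*$.

**Corollary 1.** *In the setting of Theorem 4, with high probability, this Jacobian has spectral radius at least $1-K^{-1+o(1)}$ for every $\eta>0$.*

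**Proof.** By Eq. (12), a Euclidean unit direction in the root gate has $I(u)\ge mI_c(u)\ge K^{-\alpha-o(1)}$. A spectral radius below one thus requires $\eta\le K^{\alpha+o(1)}$. By Theorem 2, some $j$ has $I(e_j)\le K^{-1-\alpha+o(1)}$. The Jacobian then has an eigenvalue of at least $1-K^{-1+o(1)}$. □

The gain in Theorem 4 thus depends on the variable metric as well as on the tree. The corollary does not apply to methods that use different step sizes at different levels.

### 4.2 The block-diagonal Newton step

Jordan and Xu (1993) use a learning rate $\gamma$ and replace the gating Hessian by a block-diagonal matrix. Its population form is

$$R_g(u)=\sum_vE_x\,\pi_v(1-g_v)u_v^2.$$

For any increments $u_v$, the gating part of $I_c$ is at most $2R_g$. This follows from $(u_v-u_{v'})^2\le2u_v^2+2u_{v'}^2$. For increments that sum to zero within each gate, the estimates of Section 3 give

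$$R_g(u)\le K^{o(1)}\|u\|_T^2\le K^{o(1)}I_c(u).$$

Fix $\gamma\in(0,1/2]$. On parameters taken modulo common shifts within gates, the metric of their algorithm then lies between $I_c$ and $K^{o(1)}I_c$. The exponents in Theorems 3 and 4 consequently hold for their algorithm as well.

### 4.3 Finite samples

The population rate governs Algorithm 1 once the sample is of polynomial size. Write $\|u\|_c=I_c(u)^{1/2}$.

**Theorem 5.** *In the setting of Theorem 3 or 4, there are constants $C_1,C_2$ such that the following holds with high probability when $N\ge K^{C_2}$. The ball $\|\Theta-\Theta^*\|_c\le K^{-C_1}$ contains exactly one stationary point $\hat\Theta$ of $\mathcal L$, and it is a local maximum. From every starting point in the ball, Algorithm 1 satisfies*

$$\|\Theta^{(k)}-\hat\Theta\|_c\le(1-m/2)^k\,\|\Theta^{(0)}-\hat\Theta\|_c.$$

*Its Jacobian at $\hat\Theta$ has an eigenvalue of at least $1-2m$.*

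**Proof.** With high probability, $|\Theta^*|$ is polynomial, and both $m$ and the least eigenvalue of $I_c$ are at least $K^{-1-o(1)}$. Condition on such a model.

Consider the Euclidean ball of radius $1/2$ about $\Theta^*$. There, the derivatives of each fixed order of the complete-data log densities are bounded by polynomials in $K,|x|,|y|$. The same holds for the $h_j$, which are their softmax. By Markov's inequality, with high probability, $P^{-1}$, $\nabla\mathcal L$ and their first two derivatives are polynomial throughout this ball.

By Chebyshev's inequality, with high probability, the values of $P^{-1}$, $\nabla\mathcal L$ and $-\nabla^2\mathcal L$ at $\Theta^*$ are within $K^{O(1)}/\sqrt N$ of $I_c$, $0$ and $I$, respectively. On the ball $\|\Theta-\Theta^*\|_c\le r=K^{-C_1}$, these errors are at most $K^{O(1)}(r+N^{-1/2})$. The implied exponents do not depend on $C_1$ or $C_2$.

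Choose $C_1$ large and then $C_2$ large. Eq. (1) gives, on this ball,

$$\big\|\nabla U-(\mathrm{Id}-I_c^{-1}I)\big\|_c\le m/2,\qquad\|U(\Theta^*)-\Theta^*\|_c\le mr/2.$$

Thus $U$ maps the ball into itself and contracts it by the factor $1-m/2$. Its fixed points are the stationary points of $\mathcal L$, and $\nabla^2\mathcal L$ is negative definite on the ball.

At $\hat\Theta$ the Jacobian is $\mathrm{Id}+P\nabla^2\mathcal L$. The same error bounds show that the least Rayleigh quotient of $-\nabla^2\mathcal L$ relative to $P^{-1}$ is at most $2m$. □

## 5 Concluding remarks

For the regular trees and random experts studied here, the exponent of the local EM rate is set by the signal-to-noise ratio and by the number of experts that share an input. With bounded weights, a gate reduces that number by only a constant factor. A shallow architecture gains this factor a bounded number of times. A tree of logarithmic depth gains it at every level, and the product is a power of $K$. This gives a precise form to the observation of Jordan and Xu that hierarchies converge faster.

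The results are local, and they compare architectures on their own data. They do not say how EM reaches the ball in Theorem 5, or which architecture is faster on a common target that neither represents exactly. For general gating networks, we have also not shown that the bounds of Theorems 1 and 2 agree.

## Appendix

Section 3 assumes that $n/\log K\to\infty$. On the other side of this threshold, the flat architecture has no polynomial rate.

**Theorem 6.** *Consider the flat architecture with standard normal inputs, centered experts, fixed $\rho$, and $\|s_j\|\le W$ for a fixed $W$. If $n=o(\log K)$, then $m$ is negligible with high probability.*

**Proof.** Put $\vartheta_j=(w_j,w_{j0},\beta_j)\in\mathbb R^{2n+1}$. With high probability, at least half of these points have length at most $W+2\rho$. Since $n=o(\log K)$, the ball of that radius can be covered by at most $\sqrt K/2$ balls of some radius $\varepsilon\to0$. After relabeling, there is thus a set $\mathcal C$ of at least $\sqrt K$ indices with $|\vartheta_j-\vartheta_1|\le2\varepsilon$.

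Let $k=\lceil\log K\rceil$. The polynomials of degree below $k$ in $2n+1$ variables form a space of dimension $K^{o(1)}$. Hence there are numbers $c_j$, $j\in\mathcal C$, with $\max_j|c_j|=1$, such that $\sum_jc_jA(\vartheta_j)=0$ for every such polynomial $A$.

Take $u=\sum_jc_je_j$. Then $I_c(u)\ge\min_jE_x\pi_j\ge c/K$. With $r=y-f_1(x)$,

$$\partial_up=\pi_1\phi(r)\sum_jc_j\Phi(\vartheta_j-\vartheta_1),$$

where

$$\Phi(w,w_0,\beta)=(r-\beta^Tx)\exp\big(w^Tx+w_0+r\beta^Tx-(\beta^Tx)^2/2\big).$$

On the complex ball of radius $1/10$, we have $|\Phi|\le Ce^{(r^2+|x|^2)/8}$. The Taylor terms of degree below $k$ cancel in the sum. Cauchy's estimate along each complex line through the origin therefore gives

$$|\partial_up|\le CK(20\varepsilon)^k\,\pi_1\phi(r)\,e^{(r^2+|x|^2)/8}.$$

Since $p\ge\pi_1\phi(r)$, we conclude that $I(u)\le CK^2(20\varepsilon)^{2k}2^{(n+1)/2}$. This is negligible, and so is $I(u)/I_c(u)$. □

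A related loss of identifiability for Gaussian mixtures in low dimension was found by Anderson et al. (2014).
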